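\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Property}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\HI}{\mathbf{H}_{\mathrm I}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\MP}{\mathrm{MP}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Wachter Law Is the Least Dispersed Spectrum of Large Interference-Limited MIMO Channels with Diffuse Gaussian Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a multiantenna link under cochannel interference is determined by the generalized eigenvalues of the signal and interference covariance matrices. Their limiting law is explicit for i.i.d.\ fading, but for general path loss and correlation it is known only through a matrix fixed-point equation. This paper proves a sharp comparison between the two. The signal and interference matrices are assumed independent, zero-mean Gaussian and diffuse, meaning that their mean Gram matrices are bounded and the covariance matrix of their entries vanishes in norm. Their correlation is otherwise arbitrary. When the noise vanishes and the interference, with proportionally more inputs than receive antennas, fills the receive space, the ratio of any two positive eigenvalue quantiles is at least its value for i.i.d.\ fading, given by the Wachter law. At fixed noise power the same holds with the Mar\v cenko--Pastur law as reference. Consequences include the optimal bound on the eigenvalue density on a logarithmic scale, and a single-crossing property of capacity curves, with or without water-filling. For circularly symmetric fading, the free probability capacity formula based on Frobenius norms is shown to be the saddle value of a game between signal and interference.
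\end{abstract}

\begin{IEEEkeywords}
MIMO systems, cochannel interference, free probability, matrix Dyson equation, Wachter law, star order.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ receiver} in a network with frequency reuse is usually limited by other transmitters rather than by thermal noise. With several antennas, it can split its link into parallel eigenmodes, each with its own signal-to-interference ratio (SIR). The distribution of these ratios determines the capacity at every signal power.

Chatzinotas and Ottersten \cite{CO} sought one description of this distribution for all network geometries. They used free convolution to obtain a formula that depends only on the dimensions and powers of the two channel matrices. The formula is exact for i.i.d.\ fading. For general path loss it relies on a freeness assumption, and Section~\ref{sec:app} shows that it can err in either direction. Exact descriptions are available \cite{HLN,ROBS,BBvH}, but they are implicit and must be solved anew for each network.

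This paper asks what the explicit i.i.d.\ law says about all the other channels. The answer is that it is extremal: path loss and correlation can move two quantiles of the SIR distribution further apart in decibels, but never closer together. This holds even when the structures of the signal and of the interference are designed jointly. All results are large-system limits for independent, zero-mean, diffuse Gaussian matrices (Definition~\ref{df:diffuse}). The contributions are the following.
\begin{enumerate}
\item In the interference-limited regime (Definition~\ref{df:IL}), every limiting eigenvalue law dominates the Wachter law in the star order. Its density obeys a sharp pointwise bound in terms of its own distribution function (Theorem~\ref{thm:main}). This is the main result.
\item At fixed noise power, every limiting law dominates the Mar\v cenko--Pastur law in the same order (Theorem~\ref{thm:noise}).
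\item Once the capacity of a limiting law falls below that of its reference law, it stays below at all higher signal powers, with or without water-filling (Theorem~\ref{thm:cross}).
\item For circularly symmetric fading and fixed noise, the formula of \cite{CO} is an upper bound when the interference is i.i.d., and a lower bound when the signal is i.i.d. The cases of equality are determined (Theorem~\ref{thm:saddle}).
\end{enumerate}

Section~\ref{sec:model} sets out the model and reviews earlier work. Section~\ref{sec:eig} proves the comparison theorems, with two longer arguments deferred to the appendices. Section~\ref{sec:app} derives the density and capacity results, and Section~\ref{sec:end} concludes.

\subsection{Notation}
The conjugate transpose is $(\cdot)^H$, the operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. For a matrix, $\re\m A=(\m A+\m A^H)/2$ and $\im\m A=(\m A-\m A^H)/2\ii$. The number of negative eigenvalues of a Hermitian matrix is $n_-(\cdot)$. We write $x^\pm=\max(\pm x,0)$, and $\arccot$ takes values in $(0,\pi)$.

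\section{Generic Channel Model \& Related Work}\label{sec:model}

\subsection{Generic Channel Model}
The received vector is
\begin{equation}
\m y=\m H\m x+\HI\m x_{\mathrm I}+\m z ,
\end{equation}
where $\m H$ is $K\times M$ and $\HI$ is $K\times N$. The inputs are white Gaussian with unit variance, the transmit powers being absorbed into the matrices. The noise has covariance $\delta\m I$ with $\delta>0$. Put
\begin{equation}
\m P=\m H\m H^H,\qquad \m Q=\HI\HI^H,\qquad \m K=\m P(\delta\m I+\m Q)^{-1}.
\end{equation}
A receiver that knows the channel and treats interference as noise obtains, per antenna,
\begin{equation}\label{eq:cap}
\mathrm C=\frac1K\E\log\det(\m I+\m K).
\end{equation}
As in \cite{CO}, we call this the capacity. We let $K\to\infty$ with $M/K\to\beta\in(0,\infty)$ and $N/K\to\gamma\in(0,\infty)$.

\begin{df}\label{df:diffuse}
A sequence of random matrices $\m H$ is \emph{diffuse Gaussian} if the real and imaginary parts of the entries are jointly Gaussian with zero mean, and
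\begin{align*}
\sigma(\m H)^2&:=\max\{\|\E\m H\m H^H\|,\|\E\m H^H\m H\|\}\ \text{ is bounded},\\
v(\m H)^2&:=\|\E\,\mathrm{vec}(\m H)\mathrm{vec}(\m H)^H\|\to0 .
\end{align*}
\end{df}

Throughout the paper, $\m H$ and $\HI$ are independent and diffuse Gaussian. For independent entries, this means that the row and column sums of the variances are bounded and the largest variance tends to zero, however slowly.

\begin{df}\label{df:IL}
The channel is \emph{interference-limited} if $\gamma>1$, $\delta=\delta_K\to0$, and
\begin{equation}\label{eq:full}
\lim_{\zeta\downarrow0}\limsup_{K\to\infty}\frac1K\E\,\#\{k:\lambda_k(\m Q)<\zeta\}=0 .
\end{equation}
\end{df}

\begin{rem}\label{rem:floor}
Condition \eqref{eq:full} says that no positive fraction of the receive space is free of interference. It holds if $\gamma>1$ and $\HI$ has an independent additive component with i.i.d.\ $\mathcal{CN}(0,c/K)$ entries. Indeed, $(\m Q^{-1})_{kk}$ is the inverse squared distance from row $k$ to the span of the other rows, so its mean is at most $K/(c(N-K))$.
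\end{rem}

\subsection{Wireless Scenarios and Earlier Results}

\subsubsection{Identically Distributed Fading}
For i.i.d.\ entries the limiting law of $\m P$ is that of Mar\v cenko and Pastur, and the limiting law of $\m P\m Q^{-1}$ is that of Wachter \cite{Wachter,BS}. Lozano and Tulino \cite{LT} computed the asymptotic capacity with interferers of unequal powers, and observed that a receiver benefits from spatially colored interference.

\subsubsection{Separable Correlation}
For Kronecker models without interference, Chuah \emph{et al.} \cite{Chuah} and Tulino, Lozano and Verd\'u \cite{TLV} studied the effect of correlation on capacity. Correlation is harmful with isotropic inputs, but can help an informed transmitter at low power. Correlated interferers were treated by Moustakas, Simon and Sengupta \cite{MSS}. Theorem~\ref{thm:cross} shows that the change from help to harm occurs at most once, and it needs no separability.

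\subsubsection{Cooperating Base Station Clusters}
Distributed antennas give independent entries with a variance profile. Such matrices are described by freeness over the diagonal \cite{Shl} and by deterministic equivalents \cite{HLN}. Doubly regular profiles retain the Mar\v cenko--Pastur law \cite{TV}. For zero-one profiles, necessary and sufficient conditions are given in \cite{AA}. Only row-regularity is assumed in \cite{CO}, which is not enough for this conclusion (Remark~\ref{rem:row}).

\subsubsection{Arbitrary Correlation}
The general Gaussian model is governed by the matrix Dyson equation \cite{ROBS,HRS,AjEK,BBvH}. Alt, Erd\H os and Kr\"uger \cite{AlEK} classified the singularities of its density under flatness and boundedness conditions. Without these conditions, their Proposition~2.1 bounds the density of a centered Hermitian model at $E$ by $2/(\pi|E|)$. This is the closest earlier universal bound that we know of. We know of no earlier quantile comparison for a pair of arbitrarily correlated matrices.

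\begin{rem}
Three tools are borrowed. The first is the approximation theorem of Bandeira, Boedihardjo and van Handel \cite{BBvH}. The second is the normalization of the solution of the Dyson equation by its imaginary part, which underlies the balanced polar decomposition of \cite{AjEK}. The third is the standard log-determinant functional of that equation. Its imaginary part gives Lemma~\ref{lem:count}, a counterpart inside the spectrum of the band mass formula \cite[Proposition 2.6]{AlEK}. The new steps are the reduction to a linear program and the solution of its dual.
\end{rem}

\section{Eigenvalue Distribution Analysis}\label{sec:eig}
A \emph{limit law} is a weak limit $F$, along a subsequence, of the mean eigenvalue distribution of $\m K$. The number of eigenvalues of $\m K$ above $x$ is at most
\[
\#\{k:\lambda_k(\delta\m I+\m Q)<\zeta\}+\frac{\Tr\m P}{x\zeta}.
\]
Hence these distributions are tight, both at fixed noise and in the interference-limited regime. Define the tail and the decreasing quantile function by
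\[
T(x)=F((x,\infty)),\qquad \Lambda(u)=\inf\{x\ge0:T(x)\le u\}.
\]
By a rank count, $T\le\beta_*:=\min(1,\beta)$.

\subsection{Random Matrix Theory Preliminaries}
\begin{df}
For $\gamma>1$, the \emph{Wachter law} has an atom $1-\beta_*$ at zero and density
\begin{equation}\label{eq:wachter}
f_\W(x)=\frac{(\gamma-1)\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi x(1+x)},\qquad
\lambda_\pm=\frac{\big(\sqrt{\beta\gamma}\pm\sqrt{\beta+\gamma-1}\big)^2}{(\gamma-1)^2},
\end{equation}
on $(\lambda_-,\lambda_+)$. The \emph{Mar\v cenko--Pastur law} has the same atom and density
\[
f_\MP(x)=\frac{\sqrt{(4\beta-(x-1-\beta)^2)^+}}{2\pi x}.
\]
Their tails and quantiles carry the subscripts $\W$ and $\MP$.
\end{df}

These are the limiting laws of $\m P\m Q^{-1}$ and of $\m P$ for i.i.d.\ entries of variance $1/K$ \cite{Wachter,BS}.

\begin{pro}\label{pro:mde}
Let $\m X$ be a Hermitian zero-mean Gaussian matrix and let $\mathcal R(\m A)=\E[\m X\m A\m X]$. For $\im\m Z\succ0$, the Dyson equation
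\begin{equation}\label{eq:mde}
\m Z=\m G^{-1}+\mathcal R(\m G)
\end{equation}
has a unique solution with $\im\m G\prec0$. It is analytic in $\m Z$, satisfies $\|\m G\|\le\|(\im\m Z)^{-1}\|$, and lies in every $\mathcal R$-invariant unital $*$-subalgebra containing $\m Z$ \cite{HRS}. It is the operator-valued Stieltjes transform of the free model of $\m X$, and by \cite[Theorem 2.8]{BBvH},
\begin{equation}\label{eq:bbvh}
\|\E(\m Z-\m X)^{-1}-\m G\|\le v(\m X)^2\sigma(\m X)^2\,\|(\im\m Z)^{-5}\| .
\end{equation}
\end{pro}

We also use the function
\begin{equation}
\alpha(y)=\arccot y-\frac{y}{1+y^2},\qquad \alpha'(y)=-\frac{2}{(1+y^2)^2},\qquad \alpha(-y)=\pi-\alpha(y).
\end{equation}

\subsection{Free Probability Results}
The argument has four steps.
\begin{enumerate}
\item The Dyson equation yields a weighted bipartite graph that satisfies balance equations, linear in the weights (Lemma~\ref{lem:balance}).
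\item The tail and the density of the limit law are read off this graph (Lemma~\ref{lem:count}).
\item The Wachter law corresponds to a graph with three vertices (Lemma~\ref{lem:flat}).
\item Explicit dual multipliers show that this graph has the largest density for a given tail (Lemma~\ref{lem:dual} and Theorem~\ref{thm:main}).
\end{enumerate}

Let $n=K+M+N$. For $x,\varepsilon>0$ set
\[
\m X=\begin{pmatrix}\m 0&\m H&\HI\\ \m H^H&\m 0&\m 0\\ \HI^H&\m 0&\m 0\end{pmatrix},\qquad
\m J=\diag(\m 0_K,\,x\m I_M,\,-\m I_N),\qquad \m Z=\m J+\ii\varepsilon\m I .
\]
Then $\sigma(\m X)$ is bounded and $v(\m X)\le\sqrt2\max\{v(\m H),v(\HI)\}\to0$. Since $\m H$ and $\HI$ are independent and centered, $\mathcal R$ preserves the block diagonal matrices. So $\m G$ is block diagonal, and we can write
\[
\m G=\m B^{1/2}(\m C-\ii\m I)\m B^{1/2},\qquad \m B=-\im\m G=\diag(\m B_0,\m B_1,\m B_2)\succ0,
\]
with $\m C$ Hermitian and block diagonal.

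Choose an orthonormal eigenbasis $(\m e_k)$ of $\m C$ adapted to the blocks, with eigenvalues $c_k$. Let $\mathcal I_0,\mathcal I_1,\mathcal I_2$ be the index sets of the blocks, and put $J_k=0,x,-1$ on these sets respectively. Define
\[
b_k=\m e_k^H\m B\m e_k>0,\qquad w_{kl}=\E\big|\m e_k^H\m B^{1/2}\m X\m B^{1/2}\m e_l\big|^2 .
\]
The weights $w_{kl}$ are symmetric and nonnegative. They vanish unless exactly one of $k,l$ lies in $\mathcal I_0$.

\begin{lem}\label{lem:balance}
For every $k$,
\begin{align}
\sum_l w_{kl}+\varepsilon b_k&=\frac1{1+c_k^2},\label{eq:mass}\\
\sum_l w_{kl}(c_k+c_l)+\varepsilon b_kc_k&=J_kb_k .\label{eq:flux}
\end{align}
\end{lem}
\begin{IEEEproof}
Multiply \eqref{eq:mde} on both sides by $\m B^{1/2}$ and take the $k$th diagonal entry in the basis $(\m e_k)$:
\[
(J_k+\ii\varepsilon)b_k=\frac{c_k+\ii}{1+c_k^2}+\sum_lw_{kl}(c_l-\ii).
\]
The imaginary part is \eqref{eq:mass}. Substituting it into the real part gives \eqref{eq:flux}.
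\end{IEEEproof}

Define
\[
\Theta=\sum_k\arccot c_k+\tfrac12\im\Tr\big(\m G\,\mathcal R(\m G)\big),\qquad
\mathcal E=\sqrt{2n\varepsilon\Tr\m B}.
\]
By \eqref{eq:mass}, $\varepsilon b_k(1+c_k^2)\le1$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:err}
\sum_k\varepsilon b_k(1+|c_k|)\le\mathcal E\le\sqrt2\,n .
\end{equation}
Also $\Tr(\m G\mathcal R(\m G))=\sum_{k,l}w_{kl}(c_k-\ii)(c_l-\ii)$, so \eqref{eq:mass} gives
\begin{equation}\label{eq:theta}
\Theta=\sum_k\alpha(c_k)+\sum_k\varepsilon b_kc_k .
\end{equation}
In particular, $\Theta/K$ and $\mathcal E/K$ are bounded uniformly in $x$, $\varepsilon$ and $K$.

\begin{lem}\label{lem:count}
We have $\partial_x\Theta=-\Tr\m B_1$. If the channel is interference-limited and $T$ is continuous at $x>0$, then along the subsequence defining $F$,
\begin{equation}\label{eq:count}
\lim_{\varepsilon\downarrow0}\limsup_{K\to\infty}\left(\Big|\frac{\Theta}{\pi K}-\gamma-T(x)\Big|+\frac{\mathcal E}{K}\right)=0 .
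\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:count}.
\end{IEEEproof}

\begin{lem}\label{lem:flat}
For each $\bar x\in(\lambda_-,\lambda_+)$ there are $\bar t\in\mathbb R$ and $s_1,s_2>0$ such that, with
\[
\bar y_1=\bar t+s_1,\qquad \bar y_2=\bar t-s_2,\qquad \bar w_1=\frac{\beta}{1+\bar y_1^2},\qquad \bar w_2=\frac{\gamma}{1+\bar y_2^2},
\]
we have
\begin{gather}
\bar w_1+\bar w_2=\frac1{1+\bar t^2},\qquad \bar w_1s_1=\bar w_2s_2=\pi\bar xf_\W(\bar x),\label{eq:flat1}\\
\beta\alpha(\bar y_1)+\gamma\alpha(\bar y_2)-\alpha(\bar t)=\pi\big(\gamma-1+T_\W(\bar x)\big).\label{eq:flat2}
\end{gather}
\end{lem}
\begin{IEEEproof}
The equation
\begin{equation}\label{eq:scalar}
\frac1g+\frac{\beta}{\bar x-g}-\frac{\gamma}{1+g}=0
\end{equation}
is equivalent to $(\beta+\gamma-1)g^2-((\gamma-1)\bar x-\beta+1)g+\bar x=0$. The discriminant is $-(\gamma-1)^2(\lambda_+-\bar x)(\bar x-\lambda_-)<0$. Write the root in the lower half-plane as $g=-b(\bar t+\ii)$, and put $s_1=\bar x/b$ and $s_2=1/b$. Then $\bar x-g=b(\bar y_1+\ii)$ and $-1-g=b(\bar y_2+\ii)$. The imaginary and real parts of \eqref{eq:scalar} read
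\begin{equation}\label{eq:parts}
\bar w_1+\bar w_2=\frac1{1+\bar t^2},\qquad \bar w_1\bar y_1+\bar w_2\bar y_2=\frac{\bar t}{1+\bar t^2}.
\end{equation}
Hence $\bar w_1s_1=\bar w_2s_2=\gamma b/|1+g|^2$. Evaluating the quadratic at $-1$ gives $(\beta+\gamma-1)|1+g|^2=\gamma(1+\bar x)$. Reading $b$ off the discriminant now proves \eqref{eq:flat1}.

By \eqref{eq:parts}, the left side of \eqref{eq:flat2} equals $\vartheta-\pi$, where
\[
\vartheta=\im\big[-\log g+\beta\log(\bar x-g)+\gamma\log(-1-g)\big]
\]
with principal logarithms. The bracket is stationary in $g$ by \eqref{eq:scalar}. Thus $d\vartheta/d\bar x=\beta\im(\bar x-g)^{-1}=-\bar w_1/b=-\pi f_\W(\bar x)$. As $\bar x\uparrow\lambda_+$, the root tends to $\sqrt{\lambda_+/(\beta+\gamma-1)}\in(0,\lambda_+)$, so $\vartheta\to\pi\gamma$. This proves \eqref{eq:flat2}.
\end{IEEEproof}

The next lemma is the core of the paper. It involves no matrices.

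\begin{lem}\label{lem:dual}
Let $\bar t\in\mathbb R$, $s_1,s_2>0$, $\bar y_1=\bar t+s_1$ and $\bar y_2=\bar t-s_2$. There are real constants $a,\kappa_0,\kappa_1,\kappa_2$ and functions $\omega:\mathbb R\to\mathbb R$ and $\chi_1,\chi_2:\mathbb R\to[0,\infty)$ with the following properties. The functions
\[
\varphi_j(y)=(1+y^2)\big(a\,\alpha(y)+\kappa_j\big),\qquad j=0,1,2,
\]
satisfy
\begin{equation}\label{eq:touch}
\varphi_1(\bar y_1)-\varphi_0(\bar t)=\varphi_2(\bar y_2)-\varphi_0(\bar t)=s_1s_2,
\end{equation}
and for all real $t$ and $y$,
\begin{align}
\varphi_1(y)-\varphi_0(t)&\ge\big(\omega(t)+s_2+\chi_1(y)\big)(y-t),\label{eq:d1}\\
\varphi_2(y)-\varphi_0(t)&\ge\big(\omega(t)-s_1-\chi_2(y)\big)(y-t).\label{eq:d2}
\end{align}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:dual}.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Let $\m H$ and $\HI$ be independent and diffuse Gaussian, and let the channel be interference-limited. Then every limit law has a density $f$ on $(0,\infty)$. For almost every $x>0$ with $0<T(x)<\beta_*$,
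\begin{equation}\label{eq:density}
xf(x)\le\bar xf_\W(\bar x),\qquad\text{where }T_\W(\bar x)=T(x).
\end{equation}
Consequently,
\begin{equation}\label{eq:star}
u\longmapsto\frac{\Lambda(u)}{\Lambda_\W(u)}\quad\text{is nonincreasing on }(0,\beta_*).
\end{equation}
For i.i.d.\ fading, equality holds in \eqref{eq:density} and the ratio in \eqref{eq:star} is constant.
\end{thm}

Property \eqref{eq:star} is domination in the \emph{star order} \cite{SS}. It says that $\Lambda(u)/\Lambda(u')\ge\Lambda_\W(u)/\Lambda_\W(u')$ whenever $u<u'$ and $\Lambda(u')>0$.

\begin{IEEEproof}
Fix any $\bar x\in(\lambda_-,\lambda_+)$, and apply Lemma~\ref{lem:dual} to the parameters of Lemma~\ref{lem:flat}. Constants in $O(\cdot)$ depend only on these parameters. Write $t_k=-c_k$ for $k\in\mathcal I_0$ and $y_l=c_l$ for $l\in\mathcal I_1\cup\mathcal I_2$. Then \eqref{eq:flux} becomes
\begin{align}
\sum_lw_{kl}(y_l-t_k)+\varepsilon b_k(0-t_k)&=0, &&k\in\mathcal I_0,\label{eq:row}\\
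\sum_kw_{kl}(y_l-t_k)+\varepsilon b_l(y_l-0)&=J_lb_l, &&l\in\mathcal I_1\cup\mathcal I_2.\label{eq:col}
\end{align}
Subtract the sum of \eqref{eq:row} from the sum of \eqref{eq:col}. By \eqref{eq:err},
\begin{equation}\label{eq:B12}
\Tr\m B_2=x\Tr\m B_1+O(\mathcal E).
\end{equation}

Now add up the following inequalities, using \eqref{eq:d1} when $l\in\mathcal I_1$ and \eqref{eq:d2} when $l\in\mathcal I_2$:
\begin{itemize}
\item the inequality at $(t,y)=(t_k,y_l)$ with weight $w_{kl}$, for all $k\in\mathcal I_0$ and $l\notin\mathcal I_0$;
\item the inequality at $(0,y_l)$ with weight $\varepsilon b_l$, for all $l\notin\mathcal I_0$;
\item inequality \eqref{eq:d1} at $(t_k,0)$ with weight $\varepsilon b_k$, for all $k\in\mathcal I_0$.
\end{itemize}
By \eqref{eq:err}, the terms in which a function is evaluated at the added point $0$ contribute $O(\mathcal E)$ in total. By \eqref{eq:mass} and \eqref{eq:theta}, the left side is
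\begin{align*}
&\sum_{l\in\mathcal I_1}\frac{\varphi_1(y_l)}{1+y_l^2}+\sum_{l\in\mathcal I_2}\frac{\varphi_2(y_l)}{1+y_l^2}-\sum_{k\in\mathcal I_0}\frac{\varphi_0(t_k)}{1+t_k^2}+O(\mathcal E)\\
&\qquad=a(\Theta-\pi K)+\kappa_1M+\kappa_2N-\kappa_0K+O(\mathcal E).
\end{align*}
On the right side, the coefficient of each $\omega(t_k)$ vanishes by \eqref{eq:row}. By \eqref{eq:col}, what remains is
\[
\sum_{l\in\mathcal I_1}\big(s_2+\chi_1(y_l)\big)xb_l+\sum_{l\in\mathcal I_2}\big(s_1+\chi_2(y_l)\big)b_l+O(\mathcal E).
\]
Since $\chi_1,\chi_2\ge0$, relation \eqref{eq:B12} gives
\begin{equation}\label{eq:sum}
(s_1+s_2)\,x\Tr\m B_1\le a(\Theta-\pi K)+\kappa_1M+\kappa_2N-\kappa_0K+O(\mathcal E).
\end{equation}

The constants are identified by \eqref{eq:flat1}, \eqref{eq:flat2} and \eqref{eq:touch}:
\begin{align*}
a\pi\big(\gamma-1+T_\W(\bar x)\big)+\kappa_1\beta+\kappa_2\gamma-\kappa_0
&=\sum_{j=1}^2\bar w_j\big(\varphi_j(\bar y_j)-\varphi_0(\bar t)\big)\\
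&=(s_1+s_2)\,\pi\bar xf_\W(\bar x).
\end{align*}
Since $\Tr\m B_1=-\partial_x\Theta$, inequality \eqref{eq:sum} becomes
\[
-x\,\partial_x\frac{\Theta}{\pi K}\le\bar xf_\W(\bar x)+\frac a{s_1+s_2}\Big(\frac\Theta{\pi K}-\gamma-T_\W(\bar x)\Big)+O\Big(\frac{\mathcal E}K\Big)+o(1).
\]
Integrate against $dx/x$ between continuity points $0<x_1<x_2$ of $T$. Let $K\to\infty$ and then $\varepsilon\downarrow0$. The errors in \eqref{eq:count} are uniformly bounded, so Fatou's lemma shows that their integrals also vanish. We obtain
\begin{equation}\label{eq:int}
T(x_1)-T(x_2)\le\int_{x_1}^{x_2}\Big[\bar xf_\W(\bar x)+\frac a{s_1+s_2}\big(T(x)-T_\W(\bar x)\big)\Big]\frac{dx}x .
\end{equation}

Thus $T$ is locally Lipschitz on $(0,\infty)$, and \eqref{eq:int} holds for all $0<x_1<x_2$ and all $\bar x$. At a point $x$ where $T$ is differentiable and $0<T(x)<\beta_*$, choose $\bar x=\Lambda_\W(T(x))$ and shrink the interval to $x$. This gives \eqref{eq:density}.

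Inequality \eqref{eq:density} says that the derivative of $\log\Lambda_\W(T(x))$ with respect to $\log x$ is at most one. If $0<u<u'<\beta_*$ and $\Lambda(u')>0$, integration over $[\Lambda(u'),\Lambda(u)]$ gives $\Lambda_\W(u)/\Lambda_\W(u')\le\Lambda(u)/\Lambda(u')$. If $\Lambda(u')=0$, there is nothing to prove. Finally, for i.i.d.\ fading the limit law is a dilation of the Wachter law, which gives equality.
\end{IEEEproof}

Noise can be viewed as a very large number of weak interferers. This leads to the second comparison.

\begin{thm}\label{thm:noise}
Let $\m H$ and $\HI$ be independent and diffuse Gaussian, and let $\delta>0$ be fixed. For every limit law, $\Lambda/\Lambda_\MP$ is nonincreasing on $(0,\beta_*)$. The ratio is constant if $\m H$ is i.i.d.\ and $\HI=\m 0$.
\end{thm}
\begin{IEEEproof}
Fix an integer $L>9$ and put $\theta=3/\sqrt L$. Let $\m Y$ be an independent $K\times LK$ matrix with i.i.d.\ $\mathcal{CN}(0,\delta/(LK))$ entries. The extreme eigenvalues of $\m Y\m Y^H$ tend to $\delta(1\pm L^{-1/2})^2$ \cite{BS}. Hence the channel with signal $\m H$, interference $[\HI,\m Y]$ and noise power $1/K$ satisfies the hypotheses of Theorem~\ref{thm:main}, with $\gamma+L$ in place of $\gamma$.

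With probability tending to one, its interference-plus-noise covariance lies between $(1\mp\theta)(\delta\m I+\m Q)$. Along a further subsequence, its limiting quantile function $\Lambda_L$ therefore satisfies $(1-\theta)\Lambda_L\le\Lambda\le(1+\theta)\Lambda_L$. For $u<u'$ it follows that
\[
\frac{\Lambda(u)}{\Lambda_\W(u)}\ge\frac{1-\theta}{1+\theta}\,\frac{\Lambda(u')}{\Lambda_\W(u')},
\]
where the Wachter law has parameters $(\beta,\gamma+L)$. By \eqref{eq:wachter}, $(\gamma+L)\Lambda_\W\to\Lambda_\MP$ as $L\to\infty$, which proves the monotonicity. The last assertion is the Mar\v cenko--Pastur theorem.
\end{IEEEproof}

\section{Density and Capacity Results}\label{sec:app}

\subsection{Eigenvalue Density Results}
\begin{cor}\label{cor:density}
For every limit law and all $0<x_1<x_2$,
\[
F((x_1,x_2])\le D\log\frac{x_2}{x_1},\qquad
D=\begin{cases}\dfrac{\sqrt{\beta\gamma(\beta+\gamma-1)}}{\pi(\beta+\gamma)}&\text{if the channel is interference-limited},\\[2ex] \dfrac{\sqrt\beta}{\pi}&\text{at fixed noise power}.\end{cases}
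\]
Neither constant can be reduced.
\end{cor}
\begin{IEEEproof}
The constants are the maxima of $xf_\W(x)$ and $xf_\MP(x)$, which shows that they cannot be reduced. If $T(x_2)<u<u'<T(x_1)$, then $x_1\le\Lambda(u')\le\Lambda(u)\le x_2$. Theorems~\ref{thm:main} and~\ref{thm:noise} give $\log(x_2/x_1)\ge\log(\Lambda(u)/\Lambda(u'))\ge(u'-u)/D$.
\end{IEEEproof}

Definition~\ref{df:diffuse} allows $\m H$ to be Hermitian. Its mean eigenvalue distribution is then symmetric, and the corollary with $\HI=\m0$ and $\beta=1$ bounds the limiting density at $E\neq0$ by $1/(\pi|E|)$. The semicircle law attains this value, so this is the sharp form of the bound from \cite{AlEK} quoted above.

\begin{rem}
Independence, diffuseness and zero mean are all needed. If $\m H=\HI$ is i.i.d., the interference-limited law is an atom at $1$. Next take $\HI=\m0$ and $\delta=\beta=1$. A diagonal $\m H$ with independent $\mathcal{CN}(0,1)$ entries gives $f(x)=e^{-x}$, and $f(1)=1/e>1/\pi$. The deterministic matrix $\m H=\m I$ gives an atom again.
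\end{rem}

Put $p_K=\E\|\m H\|_F^2$. Call $\m H$ \emph{doubly regular} if
\begin{equation}\label{eq:defect}
d_K:=\frac1K\Big\|\E\m H\m H^H-\frac{p_K}K\m I\Big\|_F^2+\frac1K\Big\|\E\m H^H\m H-\frac{p_K}M\m I\Big\|_F^2\longrightarrow0 .
\end{equation}
The same term applies to $\HI$, with $N$ in place of $M$.

\begin{cor}\label{cor:convex}
Let $\m H$ be diffuse Gaussian, and let the mean eigenvalue distribution of $\m P$ converge to a law $F$ with positive mean. Let $F_0$ be the Mar\v cenko--Pastur law dilated to the same mean. If $\psi\in C^2[0,\infty)$ and $\psi''>0$, then
\[
\int\psi\,dF\ge\int\psi\,dF_0,
\]
with equality only if $F=F_0$. If $\m H$ is circularly symmetric, then $F=F_0$ if and only if $\m H$ is doubly regular.
\end{cor}
\begin{IEEEproof}
Apply Theorem~\ref{thm:noise} with $\HI=\m0$ and $\delta=1$. There is $u_*\in[0,\beta_*]$ such that $\Lambda\ge\Lambda_0$ on $(0,u_*)$ and $\Lambda\le\Lambda_0$ on $(u_*,1)$. Hence, for some finite $x_*\ge0$,
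\begin{equation}\label{eq:onecross}
T\le T_0\ \text{ on }(0,x_*),\qquad T\ge T_0\ \text{ on }(x_*,\infty).
\end{equation}
Since the means agree, $I(x)=\int_x^\infty(T-T_0)$ is nonnegative, and $\int\psi\,d(F-F_0)=\int\psi''(x)I(x)\,dx$. This proves the first assertion.

All moments of the mean eigenvalue distribution of $\m P$ are bounded in $K$ \cite[Lemma 2.5, Theorem 2.7]{BBvH}, so they converge. Under circular symmetry, Wick's formula gives
\[
\frac1K\E\Tr\m P^2=\frac1K\Tr\big[(\E\m H\m H^H)^2\big]+\frac1K\Tr\big[(\E\m H^H\m H)^2\big]=\Big(\frac{p_K}K\Big)^2\Big(1+\frac KM\Big)+d_K .
\]
The first term on the right tends to the second moment of $F_0$. Now take $\psi(x)=x^2$.
\end{IEEEproof}

\begin{rem}\label{rem:row}
Take independent circular entries of variance $3/(2K)$ in half of the columns and $1/(2K)$ in the others. This profile is row-regular, but $d_K\to\beta/4$. So \cite[Theorem III.1]{CO} needs a condition on the columns as well.
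\end{rem}

\subsection{Capacity Results}
Let $F$ be a limit law with $\int\log(1+x)\,dF<\infty$, and multiply the signal power by $\rho>0$. The capacities of $F$ with uniform power and with water-filling are
\[
\mathrm C_F(\rho)=\int\log(1+\rho x)\,dF,\qquad
\mathrm C_F^{\mathrm{wf}}(\rho)=\sup\Big\{\int\log(1+xp(x))\,dF:\ p\ge0,\ \int p\,dF\le\rho\Big\}.
\]
The value $\mathrm C_F(1)$ is the limit of \eqref{eq:cap} along the subsequence whenever $\E\Tr\m K/K$ is bounded. This is so at fixed noise and in the setting of Remark~\ref{rem:floor}.

\begin{thm}\label{thm:cross}
Let $F$ be as above. Let $F_0$ be any dilation of the Wachter law if the channel is interference-limited, or of the Mar\v cenko--Pastur law if the noise is fixed.
\begin{enumerate}
\item If $\mathrm C_F(\rho)<\mathrm C_{F_0}(\rho)$, then $\mathrm C_F(\rho')<\mathrm C_{F_0}(\rho')$ for all $\rho'>\rho$.
\item If $\mathrm C_F(\rho_0)=\mathrm C_{F_0}(\rho_0)$, then $\mathrm C_F\ge\mathrm C_{F_0}$ on $(0,\rho_0)$ and $\mathrm C_F\le\mathrm C_{F_0}$ on $(\rho_0,\infty)$.
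\end{enumerate}
Both statements also hold for $\mathrm C^{\mathrm{wf}}$.
\end{thm}
\begin{IEEEproof}
Theorems~\ref{thm:main} and~\ref{thm:noise} give \eqref{eq:onecross} for every dilation. Integration by parts gives
\[
\mathrm C_F(\rho)-\mathrm C_{F_0}(\rho)=\int_0^\infty(T-T_0)(x)\frac{\rho}{1+\rho x}\,dx .
\]
The ratio $r(x)$ of the kernel at $\rho'$ to the kernel at $\rho$ is positive and decreasing in $x$. By \eqref{eq:onecross}, the difference at $\rho'$ is at most $r(x_*)$ times the difference at $\rho$. This proves 1) for uniform power.

For water-filling we may assume that $F$ is not concentrated at zero. The optimal allocation is $p(x)=(1/\tau-1/x)^+$, and
\[
\mathrm C^{\mathrm{wf}}_F(\rho)=\min_{\tau>0}\big[\Psi_F(\tau)+\rho\tau\big],\qquad
\Psi_F(\tau)=\int_\tau^\infty T(x)\frac{x-\tau}{x^2}\,dx .
\]
The minimizer $\tau_F(\rho)$ is unique, decreases in $\rho$, and equals the derivative of $\mathrm C_F^{\mathrm{wf}}$. By \eqref{eq:onecross}, $\Psi_F-\Psi_{F_0}$ is concave on $(0,x_*]$ and nonnegative from $x_*$ on. So the set where it is negative is an initial interval of $(0,\infty)$.

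Suppose that $\mathrm C_F^{\mathrm{wf}}-\mathrm C_{F_0}^{\mathrm{wf}}$ is negative at $\rho$ and nonnegative at $\rho'>\rho$. Then $\tau_F(\rho)$ lies in that interval and $\tau_{F_0}(\rho')$ does not. Hence $\tau_F\le\tau_F(\rho)<\tau_{F_0}(\rho')\le\tau_{F_0}$ on $[\rho,\rho']$. The difference therefore decreases on $[\rho,\rho']$, a contradiction.

In both cases, the first half of 2) follows directly from 1). For the second half, apply 1) to a slightly larger dilation and pass to the limit.
\end{IEEEproof}

Thus the capacity at a single power gives an explicit bound at every other power, without knowledge of the path loss or correlation.

Finally, let $\delta=1$. Pass to a subsequence on which the mean eigenvalue distributions of $\m P$ and $\m Q$ converge to laws $F_{\m P}$ and $F_{\m Q}$. Assume that their means $\beta\tilde q$ and $\gamma\tilde p$ are positive. Let $\mathrm C^\circ$ be the limit of \eqref{eq:cap} for i.i.d.\ matrices with entry variances $\tilde q/K$ and $\tilde p/K$. This is the free convolution value studied in \cite{CO}.

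\begin{thm}\label{thm:saddle}
In this setting, let $\m H$ and $\HI$ be circularly symmetric.
\begin{enumerate}
\item If $\HI$ is i.i.d., then $\lim\mathrm C\le\mathrm C^\circ$, with equality if and only if $\m H$ is doubly regular.
\item If $\m H$ is i.i.d., then $\lim\mathrm C\ge\mathrm C^\circ$, with equality if and only if $\HI$ is doubly regular.
\end{enumerate}
Hence $\mathrm C^\circ$ is the saddle value of the game in which the signal and the interference choose their fading statistics in this class, at fixed received powers.
\end{thm}
\begin{IEEEproof}
By Gaussian concentration, the empirical eigenvalue distributions of $\m P$ and $\m Q$ converge almost surely. Suppose that $\HI$ is i.i.d. By \cite{SB}, for $s>0$ the limit $m(s)$ of $K^{-1}\Tr(s\m I+\m P+\m Q)^{-1}$ satisfies
\[
m=\int\frac{dF_{\m P}(x)}{s+e+x},\qquad e=\frac{\gamma\tilde p}{1+\tilde pm}.
\]
Put $h_{\gamma,\tilde p}(e)=\gamma\log(\gamma\tilde p/e)+e/\tilde p-\gamma$. Then
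\begin{equation}\label{eq:var}
\lim\frac1K\E\log\det(s\m I+\m P+\m Q)=\min_{e>0}\Big[\int\log(s+e+x)\,dF_{\m P}+h_{\gamma,\tilde p}(e)\Big].
\end{equation}
Indeed, the bracket is strictly convex in $\log e$ and stationary at the value of $e$ above. So both sides have derivative $m(s)$, and both equal $\log s+o(1)$ as $s\to\infty$.

Take $s=1$. The integrand in \eqref{eq:var} has negative second derivative in $x$, and $\E\log\det(\m I+\m Q)$ does not depend on $\m H$. Corollary~\ref{cor:convex} now gives 1). If $\m H$ is i.i.d., exchanging the roles of the matrices gives
\[
\lim\mathrm C=\min_{e>0}\Big[\int\log\Big(1+\frac e{1+x}\Big)dF_{\m Q}+h_{\beta,\tilde q}(e)\Big].
\]
This integrand has positive second derivative in $x$, so the same corollary gives 2). All minima are attained, so strict inequalities are preserved.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}
Among large interference-limited channels with independent, zero-mean, diffuse Gaussian signal and interference matrices, i.i.d.\ fading gives the smallest logarithmic distance between every pair of eigenvalue quantiles. The proof never solves the Dyson equation. It keeps two balance equations per eigendirection and finds dual multipliers that are tight for the Wachter law. At fixed noise, the resulting comparison is with the Mar\v cenko--Pastur law. That comparison is sharp over all interference powers together, and the best bound at a prescribed interference-to-noise ratio is not determined here.

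\appendices
\section{Proof of Lemma \ref{lem:count}}\label{app:count}
Since $\det\m G=\det\m B\prod_k(c_k-\ii)$, the sum $\sum_k\arccot c_k$ is a continuous branch of $-\im\log\det\m G$. The map $\mathcal R$ is symmetric for the trace pairing. Differentiating \eqref{eq:mde} therefore gives
\[
d\Theta=\im\Tr\big[(\mathcal R(\m G)-\m G^{-1})\,d\m G\big]=\im\Tr(\m G\,d\m Z).
\]
Hence $\partial_x\Theta=-\Tr\m B_1$ and $\partial_\varepsilon\Theta=\re\Tr\m G$. As $\varepsilon\to\infty$ we have $\m G=-\ii\varepsilon^{-1}\m I+O(\varepsilon^{-2})$, so $\m C\to\m0$ and $\Theta\to n\pi/2$.

Put $\m L=\m J-\m X$. The function $\E\Tr\arccot(\m L/\varepsilon)$ has the same limit at infinity, and its $\varepsilon$-derivative is $\re\E\Tr(\m Z-\m X)^{-1}$. Integrate \eqref{eq:bbvh} from $\varepsilon$ to infinity, and also apply it directly to $\m B$. For fixed $\varepsilon$ this gives
\begin{equation}\label{eq:smooth}
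\Theta=\E\Tr\arccot(\m L/\varepsilon)+o(K),\qquad
\varepsilon\Tr\m B=\varepsilon^2\,\E\Tr(\m L^2+\varepsilon^2\m I)^{-1}+o(K).
\end{equation}

For real $\tau$ with $|\tau|<\min(1,x)$, a Schur complement gives
\[
n_-(\m L+\tau\m I)=N+n_-\Big((x+\tau)\Big(\tau\m I+\frac{\m Q}{1-\tau}\Big)-\m P\Big).
\]
Fix $\zeta,\theta\in(0,1)$. Let $\tilde{\m Q}$ be obtained by raising to $\zeta$ the $r$ eigenvalues of $\m Q$ that lie below $\zeta$. For small $|\tau|$ and large $K$, the matrix $(x+\tau)(\tau\m I+\tilde{\m Q}/(1-\tau))$ lies between $(1\mp\theta)x(\delta\m I+\tilde{\m Q})$. A perturbation of rank $r$ changes $n_-$ by at most $r$. Hence
\[
\#\{k:\lambda_k(\m K)>(1+\theta)x\}-2r\le n_-(\m L+\tau\m I)-N\le\#\{k:\lambda_k(\m K)>(1-\theta)x\}+2r .
\]
Take expectations and let $K\to\infty$, then $\tau\to0$, and then $\zeta,\theta\to0$. By \eqref{eq:full} and the continuity of $T$ at $x$,
\[
\lim_{\tau\to0}\limsup_{K\to\infty}\Big|\frac1K\E\,n_-(\m L+\tau\m I)-\gamma-T(x)\Big|=0 .
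\]
This holds for both signs of $\tau$. So the expected fraction of eigenvalues of $\m L$ in $(-|\tau|,|\tau|)$ vanishes in the same limit. Outside that interval, as $\varepsilon\downarrow0$, we have $\arccot(\lambda/\varepsilon)\to\pi1\{\lambda<0\}$ and $\varepsilon^2/(\lambda^2+\varepsilon^2)\to0$ uniformly in $\lambda$. Together with \eqref{eq:smooth}, this proves \eqref{eq:count}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}

\subsection{The Three Functions}
Consider the differential equation
\begin{equation}\label{eq:ode}
(1+y^2)\varphi''=2\varphi .
\end{equation}
For each solution, the quantity
\begin{equation}\label{eq:wr}
2a(\varphi)=2y\varphi(y)-(1+y^2)\varphi'(y)
\end{equation}
is constant, and $(\varphi/(1+y^2))'=a(\varphi)\alpha'$. Hence $\varphi=(1+y^2)(a(\varphi)\alpha+\kappa)$ for some constant $\kappa$. Nonzero solutions have two further properties.
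\begin{itemize}
\item[(P1)] A solution is strictly convex where positive and strictly concave where negative. Also $(\varphi\varphi')'=\varphi'^2+2\varphi^2/(1+y^2)>0$. So if $\varphi$ has a zero, it has only one, and $\varphi'$ never vanishes.
\item[(P2)] If $\varphi\varphi'>0$ at some point, then $|\varphi|$ grows at least linearly to its right. By \eqref{eq:ode}, $|\varphi'|\to\infty$ at $+\infty$. If $\varphi\varphi'<0$ at some point, the same holds at $-\infty$.
\end{itemize}

Put $\bar R=1+\bar t^2+s_1s_2$ and $s=s_1+s_2$. Define three solutions by
\begin{align*}
\varphi_0(\bar t)&=\bar R/2-s_1s_2,&\varphi_1(\bar y_1)&=\bar R/2,&\varphi_2(\bar y_2)&=\bar R/2,\\
\varphi_0'(\bar t)&=s_2-s_1,&\varphi_1'(\bar y_1)&=s_2,&\varphi_2'(\bar y_2)&=-s_1 .
\end{align*}
Then \eqref{eq:touch} holds. Substitution in \eqref{eq:wr} gives the same constant for all three:
\[
2a=\bar t\,(1+\bar t^2-s_1s_2)+(1+\bar t^2)(s_1-s_2).
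\]
So the functions have the required form, and they differ by multiples of $1+y^2$. The construction and the lemma are invariant under the \emph{reflection} that changes the signs of $y,t,\bar t,\omega$ and exchanges the indices $1$ and $2$.

We claim that
\begin{equation}\label{eq:order}
\varphi_1>\varphi_0,\qquad\varphi_2>\varphi_0 .
\end{equation}
Let $\ell_0$ be the tangent line of $\varphi_1$ at $\bar y_1$, so that $\ell_0(\bar t)=\varphi_0(\bar t)$. By \eqref{eq:wr},
\[
(1+y^2)^2\Big(\frac{\ell_0-\varphi_0}{1+y^2}\Big)'=(1+y^2)s_2-2y\ell_0(y)+2a .
\]
The right side is a concave quadratic. It equals $(1+\bar t^2)s_1>0$ at $\bar t$ and vanishes at $\bar y_1$, so it is positive in between. Hence $\varphi_1(\bar y_1)=\ell_0(\bar y_1)>\varphi_0(\bar y_1)$. This proves the first inequality in \eqref{eq:order}, and reflection gives the second.

By (P1), $\varphi_1$ is either positive, or increasing with one zero. Likewise $\varphi_2$ is either positive, or decreasing with one zero. They cannot both have a zero, since $\varphi_1-\varphi_2$ has constant sign. By (P2), $\varphi_1'\to+\infty$ at $+\infty$ and $\varphi_2'\to-\infty$ at $-\infty$.

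\subsection{A Tangent Inequality}
Define
\[
U(t)=\min_{y>t}\frac{\varphi_1(y)-\varphi_0(t)}{y-t},\qquad
V(t)=\min_{z<t}\frac{\varphi_2(z)-\varphi_0(t)}{t-z}.
\]
We prove that
\begin{equation}\label{eq:UV}
U(t)+V(t)\ge s\qquad\text{for all }t.
\end{equation}

The first quotient tends to $+\infty$ at both ends of $(t,\infty)$. Its $y$-derivative has the sign of $\varphi_1'(y)(y-t)-\varphi_1(y)+\varphi_0(t)$. This expression is negative at $y=t$, decreases while $\varphi_1<0$, and increases strictly afterwards. So it has exactly one zero $y=y(t)$, and $\varphi_1''(y)>0$ there. Thus $y(t)$ and $U$ are smooth. By reflection, so are $V$ and its minimizer $z=z(t)$. With $r_1=y-t$ and $r_2=t-z$,
\begin{equation}\label{eq:first}
U=\varphi_1'(y),\qquad V=-\varphi_2'(z),\qquad r_1U'=U-\varphi_0',\qquad r_2V'=-V-\varphi_0' .
\end{equation}
At $\bar t$ we have $y=\bar y_1$, $z=\bar y_2$, $U=s_2$, $V=s_1$ and $U'=-V'=1$. So $\bar t$ is a critical point of $U+V$, with value $s$.

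Let $t$ be any critical point of $U+V$ with a positive value, and put $\eta=U'=-V'$. By \eqref{eq:first},
\[
U=\varphi_0'+\eta r_1,\qquad -V=\varphi_0'-\eta r_2 .
\]
In particular $U+V=\eta(r_1+r_2)$, so $\eta>0$. Apply \eqref{eq:wr} to $\varphi_0$ at $t$, to $\varphi_1$ at $y$, and to $\varphi_2$ at $z$. The three identities say that the cubic polynomial
\[
r\longmapsto\big(\varphi_0'(t)+\eta r\big)(1+t^2-r^2)-2(t+r)\varphi_0(t)+2a
\]
vanishes at $0$, $r_1$ and $-r_2$. It therefore equals $-\eta r(r-r_1)(r+r_2)$. Comparing coefficients gives
\[
\varphi_0'(t)=\eta(r_2-r_1),\qquad 2\varphi_0(t)=\eta(1+t^2-r_1r_2).
\]
With $R=1+t^2+r_1r_2$, it follows that $U=\eta r_2$, $V=\eta r_1$ and $2\varphi_1(y)=2\varphi_2(z)=\eta R$.

Differentiate \eqref{eq:first} and use \eqref{eq:ode}. The first two relations give $y'=(1+y^2)/R$ and $z'=(1+z^2)/R$. The last two then give
\[
r_1U''=\eta\Big(\frac R{1+t^2}-\frac{1+y^2}R\Big),\qquad
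r_2V''=\eta\Big(\frac R{1+t^2}-\frac{1+z^2}R\Big).
\]
Since $r_2(1+y^2)+r_1(1+z^2)=(r_1+r_2)R$, we conclude that
\[
(U+V)''=\frac{U+V}{1+t^2}>0 .
\]
Every critical point with a positive value is thus a strict local minimum. If $U+V<s$ at some point, then $U+V$ has a local maximum above $s$ between that point and $\bar t$. This is impossible, and \eqref{eq:UV} follows.

\subsection{The Multipliers}
By reflection, assume that $\varphi_2>0$ everywhere, and take $\chi_2=0$. For a function $\chi_1\ge0$ chosen below, define the intervals
\begin{align*}
A_1(t)&=\{k:\ \varphi_1(y)-\varphi_0(t)-\chi_1(y)(y-t)\ge k(y-t)\text{ for all }y\},\\
A_2(t)&=\{k:\ \varphi_2(y)-\varphi_0(t)\ge k(y-t)\text{ for all }y\}.
\end{align*}
It suffices to show that $s$ belongs to the interval $A_1(t)-A_2(t)$ for every $t$. Indeed, if $s=k_1-k_2$ with $k_j\in A_j(t)$, then $\omega(t)=k_1-s_2$ satisfies \eqref{eq:d1} and \eqref{eq:d2}.

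By (P1), $\varphi_0^+$ is convex. It has the subgradient $d(t)$ equal to $\varphi_0'(t)$ if $\varphi_0(t)>0$, and to $0$ otherwise. Since $\varphi_2\ge\varphi_0^+$, we have $d(t)\in A_2(t)$. The interval $A_2(t)$ is therefore nonempty, and its lower endpoint is $-V(t)$. Hence
\begin{equation}\label{eq:A2}
[-V(t),d(t)]\subset A_2(t).
\end{equation}

\emph{Case 1: $\varphi_1>0$ everywhere.} Take $\chi_1=0$. The same argument gives $[d(t),U(t)]\subset A_1(t)$. So $A_1-A_2$ contains $[0,U+V]$, which contains $s$ by \eqref{eq:UV}.

\emph{Case 2: $\varphi_1$ is increasing with one zero.} We first find a common tangent of $\varphi_0$ and $\varphi_1$. By (P2), $\varphi_1'\to+\infty$ at both ends of the line. For any $k$ and all sufficiently negative $t$, the minimum of $\varphi_1(y)-ky$ over $y\ge t$ is therefore at $y=t$. By \eqref{eq:order}, $U(t)\ge k$ for such $t$. Thus $U\to+\infty$ at $-\infty$.

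Since $U'(\bar t)=1$, the minimum of $U$ on $(-\infty,\bar t\,]$ is attained at some $t_*<\bar t$. Put $k_*=U(t_*)$. By \eqref{eq:first},
\[
0<k_*=\varphi_1'(y(t_*))=\varphi_0'(t_*)\le s_2<s .
\]
So one line $\ell$ of slope $k_*$ is tangent to $\varphi_0$ at $t_*$ and to $\varphi_1$ at $y(t_*)$. By \eqref{eq:wr}, the quadratic $(1+y^2)k_*-2y\ell(y)+2a$ vanishes at both points. Its derivative is $-2\ell$, so $\ell$ has a zero strictly between them. Hence $\varphi_0(t_*)=\ell(t_*)<0$, and (P1) gives
\begin{equation}\label{eq:left}
\varphi_0<0<\varphi_0'\ \text{ on }(-\infty,t_*],\qquad d\ge0\ \text{ on }\mathbb R .
\end{equation}

Put $\psi_j=\varphi_j-\ell$ for $j=0,1$. The line touches $\varphi_0$ in its concave region and $\varphi_1$ in its convex region. This has two consequences.
\begin{itemize}
\item We have $\psi_0\le0$ wherever $\varphi_0\le0$, and $\psi_0$ is convex on the remaining right half-line, if there is one. So $\psi_0^+$ is convex, and $\psi_0(t)>0$ implies $\varphi_0(t)>0$.
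\item We have $\psi_1\ge0$ wherever $\varphi_1\ge0$, and $\psi_1$ is concave on the remaining left half-line. So $\psi_1^-$ is convex and nonincreasing. It vanishes on $[t_*,\infty)$, because $\psi_1(t_*)>\psi_0(t_*)=0$.
\end{itemize}
Let $-\chi_1(y)$ be a subgradient of $\psi_1^-$ at $y$. Then $\chi_1\ge0$ and $\psi_1^-(t)\ge\psi_1^-(y)+\chi_1(y)(y-t)$. Therefore
\begin{equation}\label{eq:Gamma}
\varphi_1(y)-\varphi_0(t)-\chi_1(y)(y-t)\ge\psi_1^+(y)-\psi_1^-(t)-\psi_0(t)+k_*(y-t).
\end{equation}

Suppose that $t\le t_*$. Then $\psi_0(t)\le\min(0,\psi_1(t))=-\psi_1^-(t)$, so \eqref{eq:Gamma} gives $k_*\in A_1(t)$. On $(-\infty,t_*]$ we have $V>0$, since $\varphi_2>0>\varphi_0$. By \eqref{eq:first} and \eqref{eq:left}, $V$ decreases there. Thus $V(t)\ge V(t_*)\ge s-k_*$ by \eqref{eq:UV}. Since $d(t)=0$ and $k_*<s$, inclusion \eqref{eq:A2} gives $k_*-s\in A_2(t)$. Hence $s\in A_1(t)-A_2(t)$.

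Suppose finally that $t>t_*$, so that $\psi_1^-(t)=0$. Let $\hat d(t)$ equal $\varphi_0'(t)$ if $\psi_0(t)>0$, and $k_*$ otherwise. Then $\hat d(t)-k_*$ is a subgradient of $\psi_0^+$ at $t$. Since $\psi_1^+\ge\psi_0^+$, the right side of \eqref{eq:Gamma} is at least $\hat d(t)(y-t)$ for all $y$. For $y>t$ it equals $\varphi_1(y)-\varphi_0(t)$. It follows that $\hat d(t)\le U(t)$ and $[\hat d(t),U(t)]\subset A_1(t)$. By \eqref{eq:A2},
\[
[\hat d(t)-d(t),\,U(t)+V(t)]\subset A_1(t)-A_2(t).
\]
The left endpoint is $0$ if $\psi_0(t)>0$, and is at most $k_*<s$ otherwise. The right endpoint is at least $s$ by \eqref{eq:UV}. So the interval contains $s$, which completes the proof. \hfill$\blacksquare$

\end{document}
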